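# Spectral Embedding Norm at Infinity: When Are the Farthest Points Outliers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral embedding norm of Cheng and Mishne, the sum of squares of the first $m$ eigenvectors of a graph Laplacian, is used to detect anomalies. Its theory concerns anomalies that form clusters. We ask what score it gives to an outlier in the ordinary sense, a point lying far from the rest of the data. Consider the $k$-nearest neighbor graph of $n$ samples in $\mathbb R^d$, $d\ge2$, drawn from a density with an isotropic tail of index $\beta$. We prove that the score of the farthest points, divided by that of a typical point, converges to $(d/\beta)^{d-1}$. This holds for all $k\gg\log n$ and all depths $1\ll m\ll n/k$, and also for points inserted arbitrarily far away. Outliers are therefore flagged when $\beta<d$, and are ranked among the most normal points when $\beta>d$. For every nondegenerate Gaussian their relative score tends to zero. These statements follow from a pointwise Weyl law, with an explicit profile, that holds uniformly over all nodes of the graph.

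## 1 Introduction

Anomalies in a dataset come in at least two kinds. Some form small coherent groups, such as the patches covering a target in a sonar image. Others are single observations far from the bulk, produced by the tail of the distribution or by a gross error. An unsupervised detector is usually run without knowing which kind is present, so its response to both is of interest.

Cheng and Mishne [8] proposed to score a node $x$ by the *spectral embedding norm* $S_m(x)=\sum_{j\le m}\psi_j(x)^2$, where the $\psi_j$ are the leading eigenvectors of the random walk on an affinity graph and $m$ is large. They proved that it separates small, weakly attached clusters from a background. In their experiments the graph is built with nearest neighbor scales. On such a graph a lone distant point need not be weakly attached: it has $k$ neighbors however far away it lies. The cluster theory does not predict its score.

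In this paper we determine that score. If the density decays like $|x|^{-d-\beta}$, then almost surely
$$
\frac{S_m(\text{farthest point})}{S_m(\text{typical point})}\longrightarrow\Big(\frac d\beta\Big)^{d-1}.
\tag{1}
$$
Light tails correspond to $\beta=\infty$, and then the limit is zero. The limit does not depend on $m$, on $k$, or on how far away the point is. It crosses $1$ at $\beta=d$, the value at which the $d$-th moment changes from infinite to finite.

The reason is geometric. A nearest neighbor graph measures length in units of the local sample spacing. In these units infinity is at finite distance, and it looks like the tip of a cone. Heavy tails give a sharp cone, on whose tip low frequencies concentrate. Light tails give a cone wider than flat space, whose tip they avoid. The difficulty is that the graph Laplacian does not approximate a differential operator at the extreme points, since the density changes by large factors across a single edge. We reach those points through an isoperimetric inequality for the whole graph and a maximum principle for the embedding. No eigen-gap is used.

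After a review of related work, Section 2 gives the setting and an example. Section 3 states the results, and Section 4 evaluates them for standard distributions. Proofs are in Section 5, followed by comments in Section 6.

**Notations.** $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a finite set. $B(x,t)$ is an open ball, $\omega_d$ is the volume of the unit ball, and $c_d=\omega_d/(2\pi)^d$. We write $p(E)=\int_Ep$. Positive constants $c,C$ do not depend on $n$, and $\asymp$ means equality up to such constants.

### 1.1 Related works

The separation theorem of [8] assumes a weak cut between clusters and background, flat background eigenvectors, and a gap after the last eigenvalue used. The data considered here have no cluster. The closely related heat kernel signature is known to be large at positively curved points of a surface [18], which agrees with the cone picture.

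Self-tuned affinities were introduced by Zelnik-Manor and Perona [20]. Limits of nearest neighbor and variable bandwidth Laplacians on smooth test functions were obtained in [19, 2, 10, 9]. Berry and Sauer [3] observed that the limit is the Laplace–Beltrami operator of the metric $p^{2/d}|dx|^2$, and they also considered non-compact supports. This observation is our starting point. Calder and García Trillos [5] proved spectral convergence rates for $k$-nearest neighbor graphs, and uniform eigenvector estimates for fixed bandwidth graphs appear in [6]. Both works assume a compact manifold and a density bounded below, which excludes outliers. We know of no earlier result that evaluates the embedding at the extremes of a sample.

In the continuum, the pointwise Weyl law at smooth points is classical [12], the spectral theory of cones is developed by Cheeger and Taylor [7], and Weyl laws on singular spaces have been derived by blow-up [1]. We also use three standard methods: variational convergence of energies [11, 14], transfer of isoperimetric inequalities to nets [13], and the level set iteration of De Giorgi and Stampacchia [16].

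## 2 Embedding Norm on a Nearest Neighbor Graph

### 2.1 The graph and the score

Fix $d\ge2$, and let $X_1,X_2,\dots$ be independent with density $p$ on $\mathbb R^d$. The node set $\mathcal V$ consists of $X_1,\dots,X_n$ and a set $\mathcal Z$ of further points. The set $\mathcal Z$ models contamination. It may be empty, and it may depend on the sample.

Two distinct nodes are adjacent if either is among the $k$ nearest neighbors of the other, with ties broken arbitrarily. Let $\sigma_x$ be the distance from $x$ to its $k$-th nearest neighbor. For adjacent nodes put
$$
W(x,y)=\eta\Big(\frac{|x-y|}{\max(\sigma_x,\sigma_y)}\Big),
$$
and put $W(x,y)=0$ otherwise. Here $\eta$ is continuous and strictly positive on $[0,1]$. The choice $\eta=1$ gives the unweighted graph, and $\eta(t)=e^{-t^2}$ gives self-tuned Gaussian weights.

Let $\deg(x)=\sum_yW(x,y)$, $D=\operatorname{diag}(\deg)$, $\nu=\sum_x\deg(x)$, and $L=I-D^{-1}W$. Let $\psi_1,\psi_2,\dots$ be eigenvectors of $L$ in order of increasing eigenvalue, with $\psi_i^TD\psi_j=\delta_{ij}$. Define
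$$
S_m(x)=\sum_{j\le m}\psi_j(x)^2,\qquad \widehat S_m(x)=\frac\nu mS_m(x).
$$
The degree-weighted average of $\widehat S_m$ is $1$. Multiplying $\eta$ by a constant does not change $\widehat S_m$, so we assume that $\eta(|z|)$ has average $1$ on the unit ball.

### 2.2 A prototypical example

Take Student's density with $\beta$ degrees of freedom, $p(x)\propto(1+|x|^2/\beta)^{-(d+\beta)/2}$. When $\beta=d$, the metric $p^{2/d}|dx|^2$ is a round sphere in stereographic coordinates. The farthest samples lie near its north pole, which is a point like any other, so they should receive an average score.

For general $\beta$, the tail is proportional to $q(x)=|x|^{-d-\beta}$. Put $a=\beta/d$ and $s=|x|^{-a}/a$. Then
$$
q^{2/d}|dx|^2=ds^2+a^2s^2g_{\mathbb S^{d-1}} .
\tag{2}
$$
This is a cone whose tip $s=0$ is the point at infinity. A ball about the tip has $a^{d-1}$ times the Euclidean volume. A normalized radial wave therefore has $a^{1-d}$ times its Euclidean squared amplitude there, which suggests (1).

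## 3 Theoretical Analysis of Outlier Scores

### 3.1 Assumptions and local structure

**Assumption 1 (Tail).** The density $p$ is positive and continuous, and $p(x)/p_0(r(x))\to1$ as $|x|\to\infty$. Here $r(x)=|Ax|$ for an invertible matrix $A$, and $p_0$ is positive and $C^2$ with $p_0'<0$ for large $r$. The decay length $\ell=-p_0/p_0'$ satisfies
$$
\ell'(r)\to\gamma:=\frac1{d+\beta}\quad\text{as }r\to\infty,\qquad\text{for some }\beta\in(0,\infty].
$$
If $\beta<\infty$, then $A=I$.

This is the von Mises condition of extreme value theory. For $\beta<\infty$ it makes $p_0$ regularly varying of index $-d-\beta$.

**Assumption 2 (Parameters).** As $n\to\infty$, we have $k/\log n\to\infty$, $m\to\infty$, $mk/n\to0$, and $|\mathcal Z|=o(k)$.

Fix $\gamma_1\in(\gamma,1/d)$ and $r_0$ such that $|\ell'|\le\gamma_1$ and $\ell\le\gamma_1r$ on $[r_0,\infty)$. On $[0,r_0]$, redefine $p_0$ and $\ell$ to equal their values at $r_0$. Put
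$$
\theta=p_0\ell^d ,
$$
and regard $p_0,\ell,\theta$ as functions of $x$ through $r(x)$. Thus $\theta(x)$ is comparable to the probability of a ball about $x$ whose radius is a small multiple of the decay length. From $|\ell'|\le\gamma_1$ and the identity $(\log\theta)'=-(1-d\ell')/\ell$ on $[r_0,\infty)$, we obtain three facts.

- **(T1)** $p\asymp p_0$ on $\mathbb R^d$, and $\theta$ decreases strictly to $0$ on $[r_0,\infty)$.
- **(T2)** For some $c_1>0$, each of $p,\ell,\theta$ varies by a bounded factor on $B(x,c_1\ell(x))$. On $B(x,\epsilon\ell(x))$ the factor tends to $1$ as $\epsilon\to0$. Both statements are uniform in $x$.
- **(T3)** $p_0(r+u\ell(r))\le p_0(r)(1+\gamma_1u)^{-1/\gamma_1}$ for $r\ge r_0$ and $u\ge0$.

Let $\rho(x)=(k/(n\omega_dp(x)))^{1/d}$, so that $(\rho/\ell)^d\asymp k/(n\theta)$. Let $\mathcal A$ be the family of all balls, all cubes, all sets $\{r>t\}$, and all sets $\{y:r(y)\ge t,\ |y-x|\le t'(r(y)-t'')\}$. Assumptions 1 and 2 are in force from now on.

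**Lemma 1.** Almost surely the following hold for large $n$.

(a) For some $\delta_n\to0$ and all $E\in\mathcal A$, we have $\big||\mathcal V\cap E|-np(E)\big|\le\delta_n(np(E)+k)$.

(b) Let $t_n\to\infty$. Uniformly over nodes $x$ with $n\theta(x)\ge t_nk$, we have $\deg(x)=(1+o(1))k$, and $\sigma_y=(1+o(1))\rho(x)$ for $y=x$ and for every neighbor $y$ of $x$.

(c) Every node has between $k$ and $Ck$ neighbors, and $\nu=(1+o(1))nk$.

We fix a realization with these properties. The remaining arguments are deterministic. They apply along subsequences, and to all admissible depths $m$ at once.

### 3.2 Isoperimetry and a maximum principle

Let $\operatorname{cut}(U)$ be the number of edges leaving a set of nodes $U$. The first proposition shows that the tail creates no weakly attached set.

**Proposition 1 (Isoperimetry).** There are $c,c_0>0$ such that, for large $n$, every $U\subset\mathcal V$ with $0<|U|\le c_0n$ satisfies
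$$
\operatorname{cut}(U)\ge ck|U|\min\{1,(k/N)^{1/d}\},\qquad N=\min\{|U|,\ n\max_U\theta\}.
$$

Next we rescale so that the wavelength of interest is of order one. Take any $M=M_n\to\infty$ with $h:=(Mk/n)^{1/d}\to0$, and set
$$
\mu(x)=\frac{M\deg(x)}\nu,\qquad H=\frac\kappa{h^2}L,\qquad \kappa=\frac{2\omega_d^{1+2/d}}{\int_{|z|<1}\eta(|z|)z_1^2\,dz}.
$$
Inner products and norms of functions on $\mathcal V$ are those of $L^2(\mu)$. The energy is
$$
\mathcal E(f)=\langle f,Hf\rangle=\frac{\kappa M}{2h^2\nu}\sum_{x,y}W(x,y)(f(x)-f(y))^2 .
$$
Let $\Pi=\mathbf 1_{[0,1]}(H)$, let $m(M)$ be its rank, and let $\mathcal F$ be the unit ball of its range. The spectral embedding of $x$ is the vector $\Phi(x)$ in this range such that $f(x)=\langle f,\Phi(x)\rangle$ for all $f\in\mathcal F$. It satisfies
$$
\|\Phi(x)\|^2=\frac\nu MS_{m(M)}(x).
\tag{3}
$$

**Proposition 2 (Maximum principle).** There are constants $C,K$ such that the following hold for large $n$.

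(a) Let $\Lambda>0$, and let $f,g$ be functions on $\mathcal V$. Suppose that $Hf\le\Lambda$ on $\{f>g\}$, that $|g(x)-g(y)|\le\Lambda h$ on every edge, and that $v:=\mu\{f>g\}\le1$. Then $f\le g+C\Lambda(v^{1/d}+h)$.

(b) Every $f\in\mathcal F$ satisfies $|f|\le K$ and $|Hf|\le K$. In particular $\|\Phi(x)\|\le K$.

(c) Let $0<|U|\le c_0n$ and $M\theta\le\vartheta$ on $U$. Let $\partial U$ be the set of nodes outside $U$ that have a neighbor in $U$. Then
$$
\max_Uf\le\max_{\partial U}f+C(\vartheta+h^d)^{1/d^2}\qquad\text{for all }f\in\mathcal F .
$$

Part (c) says that far points are embedded close to the convex hull of the embedding of a shell that separates them from the bulk. We will place this shell where the sample is still dense.

### 3.3 The limiting profile and the ranking of outliers

After rescaling, the density approaches one of three models.

| Model | Domain $\Omega$ | Density $q$ | Metric $q^{2/d}\lvert dz\rvert^2$ |
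|---|---|---|---|
| flat | $\mathbb R^d$ | $1$ | Euclidean |
| heavy | $\mathbb R^d\setminus\{0\}$ | $\lvert z\rvert^{-d-\beta}$ | the cone (2) |
| light | $\mathbb R^d$ | $e^{-z_1}$ | the cone $ds^2+s^2\lvert dy\rvert^2$ |

In the light model $s=d\,e^{-z_1/d}$ and $y=(z_2,\dots,z_d)/d$. Let $H_\infty$ be the operator on $L^2(q\,dz)$ associated with the form $\mathcal E_\infty(f)=\int|\nabla f|^2q^{1-2/d}$, defined on all $f\in L^2(q\,dz)\cap H^1_{\rm loc}$ of finite energy. Put $\Pi_\infty=\mathbf 1_{[0,1]}(H_\infty)$.

With $J_\alpha$ the Bessel function, define
$$
\alpha(\lambda)=\sqrt{(d/2-1)^2+\lambda},\qquad \mathcal J(s,\lambda)=s^{2-d}\int_0^1J_{\alpha(\lambda)}(st)^2\,t\,dt .
$$
Let $N_l$ be the dimension of the spherical harmonics of degree $l$ on $\mathbb S^{d-1}$. For $0<s<\infty$, and with $a=\beta/d$ when $\beta$ is finite, set
$$
F_\beta(s)=\frac{a^{1-d}}{c_d\,d\,\omega_d}\sum_{l\ge0}N_l\,\mathcal J\Big(s,\frac{l(l+d-2)}{a^2}\Big),\qquad
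F_\infty(s)=\frac{(2\pi)^{1-d}}{c_d}\int_{\mathbb R^{d-1}}\mathcal J(s,|\xi|^2)\,d\xi .
$$

**Lemma 2.** In each model, $C_c^\infty(\Omega)$ is dense in the form domain, $H_\infty$ has no eigenvalues, and $\Pi_\infty$ has a continuous kernel. Its diagonal is $c_d$ in the flat model and $c_dF_\beta(s)$ on the cones. As $s\to0$, $F_\beta(s)\to(d/\beta)^{d-1}$. In the heavy model, $\Pi_\infty(z,z')\to c_d(d/\beta)^{d-1}$ uniformly over pairs $z,z'$ with a common coordinate $s\to0$.

**Proposition 3 (Local limit).** Let $T_n$ be similarities of $\mathbb R^d$, and let $(\Omega,q)$ be one of the models. Suppose that, on compact subsets of $\Omega$, the density of the image of $Mp\,dx$ under $T_n$ converges uniformly to $q$, and $M\theta\circ T_n^{-1}$ is bounded away from zero. If $x_n,y_n$ are nodes with $T_nx_n\to x\in\Omega$ and $T_ny_n\to y\in\Omega$, then
$$
\langle\Phi(x_n),\Phi(y_n)\rangle\to\Pi_\infty(x,y).
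$$

The rescaled distance from a node to infinity is measured by
$$
s_m(x)=\frac{d}{(1-d\gamma)\,|\nabla r(x)|}\Big(\frac{m\,\theta(x)}{c_d}\Big)^{1/d}.
\tag{4}
$$
Here $|\nabla r|\asymp1$, and we give it the value $1$ at the origin. We can now state the main result.

**Theorem 3.1 (Weyl law at every node).** Under Assumptions 1 and 2, $F_\beta$ extends continuously to $[0,\infty]$, with
$$
F_\beta(0)=(d/\beta)^{d-1},\qquad F_\beta(\infty)=1,
$$
and almost surely
$$
\max_{x\in\mathcal V}\big|\widehat S_m(x)-F_\beta(s_m(x))\big|\to0 .
$$

**Corollary 3.2 (Ranking of outliers).** Let $\mathcal O$ consist of the $j$ nodes with the largest $r(x)$, where $1\le j=o(n/m)$. Almost surely, $\widehat S_m\to(d/\beta)^{d-1}$ uniformly on $\mathcal O$, while $\widehat S_m\to1$ uniformly on a set containing all but $o(n)$ nodes. Consequently:

1. If $\beta<d$, the scores on $\mathcal O$ are among the $o(n)$ highest.
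2. If $d<\beta\le\infty$, the scores on $\mathcal O$ are among the $o(n)$ lowest.

In [8] the detection threshold is a quantile of the scores. For any fixed quantile, this rule eventually flags all of $\mathcal O$ in the first case and none of it in the second. The choice $j=k$ is allowed, and then $\mathcal O$ contains every point of $\mathcal Z$ placed beyond the sample. The limiting score of a gross error is thus determined by the tail of the clean data.

### 3.4 Extension to weighted norms

Damping the deeper eigenvectors, as in truncated diffusion and heat kernel norms, does not change the conclusion. Let $1=w_1\ge\dots\ge w_m\ge w_{m+1}=0$, possibly depending on the data, and suppose that $T=\sum_iw_i\to\infty$. Then
$$
\frac\nu T\sum_{i\le m}w_i\psi_i(x)^2=\sum_{i\le m}\frac{i(w_i-w_{i+1})}T\,\widehat S_i(x).
$$
The coefficients on the right are nonnegative and sum to $1$. Put $i_0=\lceil\sqrt T\rceil$. The terms with $i<i_0$ have total coefficient at most $i_0/T$, and they contribute at most $(i_0/T)\widehat S_{i_0}(x)=o(1)$. For $i_0\le i\le m$ the results above hold uniformly in $i$, because they hold for every admissible sequence of depths. Hence the weighted score tends to $(d/\beta)^{d-1}$ on $\mathcal O$, and to $1$ on bounded sets.

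## 4 Examples

Student's density has $\ell(r)=(\beta+r^2)/((d+\beta)r)$, so Assumption 1 holds with $\beta$ equal to the number of degrees of freedom. Densities proportional to $\exp(-|Ax|^b)$ with $b>0$ have $\ell(r)=r^{1-b}/b$ and $\beta=\infty$. The graph is invariant under translations, so this covers every nondegenerate Gaussian. The limit (1) takes the following values.

| Distribution | $d=2$ | $d=3$ | $d=5$ |
|---|---|---|---|
| Cauchy | $2$ | $9$ | $625$ |
| Student, $\beta=3$ | $2/3$ | $1$ | $625/81$ |
| Student, $\beta=10$ | $1/5$ | $9/100$ | $1/16$ |
| Gaussian | $0$ | $0$ | $0$ |

The second row shows that the same tail index can hide outliers in the plane and expose them in five dimensions.

## 5 Proofs

**Proof of Lemma 1.** (a) The family $\mathcal A$ is semialgebraic of bounded complexity, so it has finite VC dimension. By the relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1], with probability at least $1-n^{-2}$ the number of samples in every $E\in\mathcal A$ differs from $np(E)$ by at most $C(\sqrt{np(E)\log n}+\log n)$. Apply Borel–Cantelli, and use $\log n+|\mathcal Z|=o(k)$.

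(b) Here $\rho=\rho(x)=o(\ell(x))$, so $p=(1+o(1))p(x)$ on $B(x,6\rho)$. By (a), $\sigma_y=(1+o(1))\rho$ for all nodes $y\in B(x,4\rho)$. If $|y-x|\ge4\rho$, then $B(y,|y-x|)$ contains a ball of radius $2\rho$ lying in $B(x,4\rho)$, and that ball holds more than $k+1$ nodes. So $y$ is not adjacent to $x$. The estimate of the degree follows from (a) by summing over thin annuli.

(c) We use Stone's argument [17]. Cover $\mathbb R^d$ by $C$ cones with vertex $x$ and angular diameter less than $\pi/3$. If $y,y'\ne x$ lie in one cone and $|y'-x|\le|y-x|$, then $|y-y'|<|y-x|$. Hence each cone contains at most $k$ nodes that have $x$ among their $k$ nearest neighbors.

For fixed $t$, nodes with $r\le t$ have degree $(1+o(1))k$ by (b). The others number $(p\{r>t\}+o(1))n$ and have degree at most $Ck$. Letting $t\to\infty$ gives the estimate of $\nu$. ∎

**Proof of Proposition 1.**

*Step 1: the outer nodes.* Define $R_1\to\infty$ by $n\theta(R_1)=C_1k$, and put $\ell_1=\ell(R_1)$. If the constant $C_1$ is large, every ball $B(z,c_1\ell_1)$ with $r(z)=R_1$ holds more than $k+1$ nodes. Taking $z$ on the ray through $y$ gives
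$$
\sigma_y\le C_2\,(r(y)-R_1+\ell_1)\qquad\text{whenever }r(y)\ge R_1 .
$$
Let $R=R_1+u_0\ell_1$ for a constant $u_0\ge1$. If $r(x)\ge R$, every neighbor $y$ of $x$ with $r(y)\ge r(x)$ belongs to
$$
E_x=\{y:\ r(y)\ge R,\ |y-x|\le C_2(r(y)-R_1+\ell_1)\}\in\mathcal A .
$$
The part of $E_x$ where $2^iu_0\le(r(y)-R_1)/\ell_1<2^{i+1}u_0$ lies in a ball of radius $C2^iu_0\ell_1$. By (T3),
$$
np(E_x)\le Ck\sum_{i\ge0}(2^iu_0)^{d-1/\gamma_1}.
$$
Since $1/\gamma_1>d$, we can fix $u_0$ so that this is at most $k/5$. Then $x$ has at most $k/4$ neighbors with $r(y)\ge r(x)$.

Put $\mathcal D=\{r<R\}$, $U_{\rm in}=U\cap\mathcal D$ and $U_{\rm out}=U\setminus\mathcal D$. Assign each edge to an endpoint with the smaller value of $r$. This shows that $U_{\rm out}$ spans at most $k|U_{\rm out}|/4$ edges. Therefore
$$
\operatorname{cut}(U)\ge\tfrac12k|U_{\rm out}|-Ck|U_{\rm in}| .
$$
This proves the proposition unless $|U_{\rm in}|\ge c|U|$, which we now assume.

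*Step 2: reduction to a union of balls.* We have $\ell(R_1+u\ell_1)/\ell_1\to1+\gamma u$ uniformly for $0\le u\le u_0$. Hence $\theta(R)\asymp k/n$, and $\rho\le C\ell\le CR$ on $\overline{\mathcal D}$.

Fix a small constant $\epsilon$. By Vitali's lemma, cover $\overline{\mathcal D}$ by finitely many balls $B_i=B(z_i,\epsilon\rho(z_i))$, with $z_i\in\overline{\mathcal D}$, whose concentric thirds are disjoint. By (T2) and Lemma 1(a), this cover has three properties.

- Intersecting balls have comparable radii, so each ball meets at most $C$ others.
- Each $B_i$ holds between $ck$ and $k$ nodes, and $np(B_i\cap\mathcal D)\asymp k$.
- If $B_i$ meets $B_j$, all nodes of $B_i\cup B_j$ are mutually adjacent. Indeed, the ninefold dilation of the larger ball holds at most $k$ nodes.

Call a ball *full* if at least half of its nodes belong to $U$. A node of $U$ in a ball that is not full has at least $ck$ neighbors outside $U$. If half of $U_{\rm in}$ is of this kind, we are done. Otherwise there are at least $c|U|/k$ full balls, and by bounded overlap there are at most $C|U|/k$. Let $G$ be the intersection of their union with $\mathcal D$. Then
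$$
p(G)\asymp|U|/n,\qquad \sup_G\theta\le C\max_U\theta .
\tag{5}
$$

Put $w=p_0^{1-1/d}$ and $\operatorname{Per}(G)=\int_{\mathcal D\cap\partial G}w$, with respect to surface measure. A point of $\mathcal D\cap\partial G$ lies on the boundary of a full ball and inside a ball that is not full. Such a pair of balls supplies at least $ck^2$ edges leaving $U$, and each edge arises from at most $C$ pairs. Since $\int_{\partial B_i}w\le C(k/n)^{1-1/d}$,
$$
\operatorname{cut}(U)\ge ck^2(n/k)^{1-1/d}\operatorname{Per}(G).
\tag{6}
$$

*Step 3: the weighted perimeter.* For $r\ge r_0$,
$$
-(r^{d-1}w)'=\Big(1-\frac1d\Big)\Big(1-\frac{d\,\ell(r)}r\Big)\frac{r^{d-1}w}\ell\ge c\,\frac{r^{d-1}w}\ell .
$$
Let $g\ge0$ have bounded variation and vanish on $\{r\le r_0\}$. Integrate by parts along rays and discard the nonpositive boundary term at $r=R$. This gives
$$
\int_{\mathcal D}g\,\frac w\ell\le C\int_{\mathcal D}w|\nabla g| .
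$$
Take $g=\chi\mathbf 1_G$, where the cutoff $\chi$ vanishes on $\{r\le r_0\}$ and equals $1$ outside $\mathcal D_0=\{r<2r_0\}$. We obtain $\int_Gw/\ell\le C\operatorname{Per}(G)+C\operatorname{vol}(G\cap\mathcal D_0)$.

If $c_0$ is small, then by (5) $G$ fills at most half of $\mathcal D_0$. The relative isoperimetric inequality in $\mathcal D_0$ then bounds the last term by $C\operatorname{Per}(G)$. Thus
$$
\int_Gp_0\,\theta^{-1/d}=\int_G\frac w\ell\le C\operatorname{Per}(G).
\tag{7}
$$
Next apply the Sobolev inequality $\|g\|_{L^{d/(d-1)}(\mathcal D)}\le C\int_{\mathcal D}(|\nabla g|+|g|/R)$ to $g=w\mathbf 1_G$. Since $|\nabla w|+w/R\le Cw/\ell$ on $\mathcal D$, it follows from (7) that $p(G)^{1-1/d}\le C\operatorname{Per}(G)$. Together with (5) and (7), this gives
$$
\operatorname{Per}(G)\ge c\,\frac{|U|}n\Big(\frac Nn\Big)^{-1/d}.
$$
Substituting in (6) completes the proof. ∎

**Proof of Proposition 2.** We use Cheeger's inequality in the following form [15]. If, for every $U'\subset U$, the weight of the edges leaving $U'$ is at least $\phi\sum_{U'}\deg$, then $\langle f,Lf\rangle\ge\frac12\phi^2\|f\|^2$ for all $f$ supported in $U$. Since $\mu(x)\asymp M/n$, Proposition 1 gives
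$$
\|f\|^2\le C\Big(h^2+\min\{\mu(U),\,M\max_U\theta\}^{2/d}\Big)\mathcal E(f)
\tag{8}
$$
for such $f$, provided $|U|\le c_0n$. This proviso holds when $\mu(U)\le1$.

(a) Put $u=f-g$. For $t\ge0$ let $u_t=(u-t)_+$, $U_t=\{u>t\}$ and $v_t=\mu(U_t)$. Only edges touching $U_t$ contribute to the bilinear form $\mathcal E(g,u_t)$, so Cauchy–Schwarz gives
$$
\mathcal E(u_t)\le\mathcal E(u,u_t)=\langle Hf,u_t\rangle-\mathcal E(g,u_t)\le C\Lambda\sqrt{v_t}\,\big(\|u_t\|+\mathcal E(u_t)^{1/2}\big).
$$
By (8), first $\mathcal E(u_t)\le C\Lambda^2v_t$, and then $\|u_t\|^2\le C\Lambda^2(h^2+v_t^{2/d})v_t$.

As long as $|U_t|\ge k/2$, we have $h\le Cv_t^{1/d}$. By Chebyshev's inequality, raising $t$ by $C\Lambda v_t^{1/d}$ then at least halves $v_t$. These increments are bounded by a geometric series, so we reach a level $t\le C\Lambda v^{1/d}$ with $|U_t|<k/2$.

If $U_t$ is not empty, let $x$ maximize $u$. At least $k/2$ neighbors of $x$ lie outside $U_t$, so
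$$
c\,(u(x)-t)\le Lu(x)\le\Lambda h^2/\kappa+\Lambda h .
$$
This proves (a).

(b) Let $K_n=\max_x\|\Phi(x)\|$, and choose $f\in\mathcal F$ with $\max f=K_n$. Since $H$ maps $\mathcal F$ into itself, $|Hf|\le K_n$. If $K_n\ge2$, apply (a) with $g=K_n/2$, $\Lambda=K_n$ and $v\le4/K_n^2$. This gives $1/2\le C(K_n^{-2/d}+h)$, so $K_n$ is bounded.

(c) The set $\partial U$ is nonempty by Proposition 1. Put $u=(f-\max_{\partial U}f)_+\mathbf 1_U$ and $\tau=(\vartheta+h^d)^{2/d}$. By (b), we may assume that $\tau$ is small. Across each edge $u$ changes by no more than $f$ does. So $\mathcal E(u)\le1$, and (8) gives $\|u\|^2\le C\tau$. Where $u>0$ we have $Hu\le Hf\le K$. Apply (a) to $u$ and the constant $g=\tau^{1/4}$, for which $v\le C\tau^{1/2}$. The result is $u\le C\tau^{1/(2d)}$, as claimed. ∎

**Proof of Lemma 2.** The flat case follows from the Fourier transform.

On a cone, truncation reduces the density statement to bounded $f$ vanishing for large $s$. By mollification, it then suffices to find compactly supported cutoffs $\chi_i$ with $\chi_if\to f$ in the form norm.

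If $d=2$, then $\mathcal E_\infty$ is the Euclidean Dirichlet integral on the plane or the punctured plane. Logarithmic cutoffs satisfy $\chi_i\to1$ and $\mathcal E_\infty(\chi_i)\to0$, which suffices.

If $d\ge3$, Hardy's inequality in the variable $s$ shows that $f/s\in L^2$. Let $\chi$ be a bump function equal to $1$ near $0$. Take $\chi_i=1-\chi(is)$, multiplied by $\chi(|y|/i)$ in the light model. In the cone metric $|\nabla\chi_i|\le C/s$, and this gradient eventually vanishes at each point. Dominated convergence applies.

Thus $H_\infty$ is the Friedrichs Laplacian of the cone. Expand in spherical harmonics, or take the Fourier transform in $y$. On the component where the Laplacian of the cross-section equals $\lambda$, the operator is
$$
-\partial_s^2-\frac{d-1}s\,\partial_s+\frac\lambda{s^2}.
$$
The Hankel transform of order $\alpha=\alpha(\lambda)$ diagonalizes it [7]. Its spectrum is absolutely continuous, and its projector onto $[0,1]$ has kernel
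$$
(ss')^{1-d/2}\int_0^1J_\alpha(st)J_\alpha(s't)\,t\,dt .
$$
Summing or integrating over the components gives the diagonal $c_dF_\beta(s)$. The bound $|J_\alpha(t)|\le(t/2)^\alpha/\Gamma(\alpha+1)$ gives locally uniform convergence, hence continuity of the kernel. It also gives
$$
\mathcal J(s,\lambda)\le\frac{s^{2\alpha(\lambda)-2\alpha(0)}}{\Gamma(\alpha(\lambda)+1)^2}.
$$
By dominated convergence, the total contribution of the components with $\lambda>0$ tends to zero as $s\to0$. By Cauchy–Schwarz, the same holds off the diagonal.

In the light model nothing else remains. In the heavy model the term $l=0$ remains. It does not depend on the angles, and
$$
\mathcal J(s,0)\to\frac{2^{2-d}}{d\,\Gamma(d/2)^2}=c_d\,d\,\omega_d .
$$
This gives the limit $c_da^{1-d}$. ∎

**Proof of Proposition 3.** The weighted graph is invariant under similarities, so we work in the coordinates given by $T_n$. All estimates below are uniform on compact subsets of $\Omega$, and constants may depend on the subset.

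Put $b=(\omega_dq)^{-1/d}$. By Lemma 1, $\mu(x)=(1+o(1))M/n$, and $\sigma_y=(1+o(1))hb(x)$ for $y=x$ and all its neighbors. Tile space by cubes of side $\delta_n^{1/(2d)}h$. The expected number of samples in a cube $Q$ is of order $\sqrt{\delta_n}\,k$, so Lemma 1(a) gives $\mu(Q)=(1+o(1))\int_Qq$. By Riemann sums and the choice of $\kappa$,
$$
\|\varphi\|^2\to\int\varphi^2q,\qquad\mathcal E(\varphi)\to\mathcal E_\infty(\varphi)\qquad\text{for }\varphi\in C_c^\infty(\Omega).
\tag{9}
$$

*Step 1: compactness.* Suppose that $\|f_n\|^2+\mathcal E(f_n)\le C$. Let $\bar f_n$ equal, on each cube, the mean of $f_n$ over the nodes of that cube. Two nodes $x,x'$ in one cube have at least $k/2$ common neighbors. Averaging the triangle inequality over these neighbors gives
$$
|f_n(x)-f_n(x')|^2\le\frac Ck\sum_{z\in\{x,x'\}}\sum_yW(z,y)|f_n(z)-f_n(y)|^2 .
$$
Average over $x'$ and sum over $x$. For $\Omega'\Subset\Omega$ we get
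$$
\sum_{x\in\mathcal V\cap\Omega'}\mu(x)|f_n(x)-\bar f_n(x)|^2\le Ch^2 .
\tag{10}
$$

Let $u_n(x,z)=(\bar f_n(x+hz)-\bar f_n(x))/h$, and fix $\epsilon\in(0,1)$. If $|z|\le(1-\epsilon)b(x)$, the nodes in the cubes containing $x$ and $x+hz$ are joined with weights $\eta(|z|/b(x))+o(1)$. Jensen's inequality on each pair of cubes gives
$$
\frac\kappa2\int_{\Omega'}\int_{|z|\le(1-\epsilon)b(x)}\eta\Big(\frac{|z|}{b(x)}\Big)u_n(x,z)^2\,q(x)^2\,dz\,dx\le(1+o(1))\,\mathcal E(f_n).
\tag{11}
$$
Hence the mollification of $\bar f_n$ at scale $ch$ is locally bounded in $H^1$, and it is locally within $O(h)$ of $\bar f_n$ in $L^2$. By Rellich's theorem, a subsequence of $\bar f_n$ converges in $L^2_{\rm loc}(\Omega)$ to some $f\in H^1_{\rm loc}$.

Then $u_n\to z\cdot\nabla f$ in distributions, and hence weakly in $L^2$ on the domain of integration in (11). Use weak lower semicontinuity, and let $\epsilon\to0$ and $\Omega'\uparrow\Omega$. With Jensen's inequality for the norm, we obtain
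$$
\mathcal E_\infty(f)\le\liminf\mathcal E(f_n),\qquad\int f^2q\le\liminf\|f_n\|^2 .
\tag{12}
$$
Also $\langle f_n,\varphi\rangle\to\int f\varphi q$ for $\varphi\in C_c^\infty(\Omega)$.

*Step 2: the projectors.* For $t>0$ and $\varphi\in C_c^\infty(\Omega)$,
$$
\langle\varphi,(H+t)^{-1}\varphi\rangle=\max_f\big\{2\langle f,\varphi\rangle-\mathcal E(f)-t\|f\|^2\big\}.
$$
The maximizers have bounded norm and energy. By Step 1, the upper limit is at most the corresponding quantity for $H_\infty$. By (9) and the density of $C_c^\infty(\Omega)$, the lower limit is at least that quantity.

So the spectral measures of $\varphi$ have convergent Stieltjes transforms, and they converge vaguely on $[0,\infty)$. The limit has no atom at $1$. By polarization,
$$
\langle\varphi,\Pi\varphi'\rangle\to\int\varphi\,(\Pi_\infty\varphi')\,q\qquad\text{for }\varphi,\varphi'\in C_c^\infty(\Omega).
\tag{13}
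$$

*Step 3: uniform convergence.* Let $f_n\in\mathcal F$, and let $f$ be a subsequential limit as in Step 1. Then $|f|\le K$. Apply (12) to $f_n+t\varphi$, and use (9) and $|Hf_n|\le K$. For every real $t$ this gives
$$
2t\,\mathcal E_\infty(f,\varphi)\le1+2|t|K\int|\varphi|q .
$$
Letting $t\to\pm\infty$ shows that $|\operatorname{div}(q^{1-2/d}\nabla f)|\le Kq$. By interior elliptic regularity, $f$ is locally Lipschitz, with constants independent of the sequence $f_n$.

Fix $\epsilon>0$ and a cutoff $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Put $g=\epsilon+\chi f+(1-\chi)K$. Edges touching the support of $\chi$ have length $O(h)$, so $g$ changes by $O(h)$ across every edge of the graph. The set $\{f_n>g\}$ lies in that support, and $f_n>f+\epsilon$ on it. By (10) and the convergence of $\bar f_n$, its measure tends to zero.

Proposition 2(a) now gives $f_n\le g+o(1)$. The same argument applies to $-f_n$. Thus $f_n-f\to0$ uniformly over the nodes in any compact subset of $\Omega$.

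*Step 4: the kernels.* Let $\varphi\ge0$ be smooth and supported in $B(x,\epsilon)$, with $\int\varphi q=1$. Apply Step 3 to maximizers in
$$
\|\Phi(x_n)-\Pi\varphi\|=\max_{f\in\mathcal F}|f(x_n)-\langle f,\varphi\rangle| .
$$
This shows that the upper limit is at most $C\epsilon$. Do the same at $y$, use (13), and let $\epsilon\to0$. The proposition follows from the continuity of the kernel of $\Pi_\infty$. ∎

**Proof of Theorem 3.1.** Define $F_\beta(0)$ and $F_\beta(\infty)$ as in the statement. Let $s^M(x)$ be given by (4) with $m/c_d$ replaced by $M$. We first prove that, for any sequence of nodes,
$$
s^M(x_n)\to s\in[0,\infty]\quad\Longrightarrow\quad\|\Phi(x_n)\|^2\to c_dF_\beta(s).
\tag{14}
$$
We may pass to subsequences freely.

*Case $s=\infty$.* Take $T_ny=(Mp(x_n))^{1/d}(y-x_n)$. Since $(Mp(x_n))^{-1/d}=o(\ell(x_n))$, (T2) shows that Proposition 3 applies with the flat model.

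*Case $0<s<\infty$, $\beta<\infty$.* Define $r_n$ by $M\theta(r_n)=\gamma^d$, and take $T_ny=y/r_n$. Since $\ell(r)\sim\gamma r$, locally uniformly in $z\neq0$ we have
$$
Mr_n^d\,p(r_nz)\to|z|^{-d-\beta},\qquad s^M(r_nz)\to|z|^{-a}/a .
$$
Proposition 3 applies with the heavy model.

*Case $0<s<\infty$, $\beta=\infty$.* Put $z=O_n|\nabla r(x_n)|(y-x_n)/\ell(x_n)$, where the rotation $O_n$ sends the direction of $\nabla r(x_n)$ to the first axis. Since $\ell(r)=o(r)$,
$$
r(y)=r(x_n)+(z_1+o(1))\,\ell(x_n)
$$
for bounded $z$. Since $\ell'\to0$, the image of $Mp\,dy$ has density tending to $(s/d)^de^{-z_1}$, and $M\theta\asymp1$ for bounded $z$. After a translation this is the light model, and the image of $x_n$ has cone coordinate $s$. Proposition 3 applies again.

*Case $s=0$.* Fix a small $\vartheta>0$, and let $U=\{x\in\mathcal V:M\theta(x)<\vartheta\}$. For large $n$ we have $x_n\in U$, and $|U|=o(n)$. Every node $y\notin U$ has $n\theta(y)/k\ge\vartheta h^{-d}\to\infty$. By Lemma 1(b), its neighbors lie within $o(\ell(y))$ of it. Therefore $M\theta\to\vartheta$ uniformly on $\partial U$, and the two preceding cases apply to nodes of $\partial U$.

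If $\beta=\infty$, apply Proposition 2(c) to the unit vector along $\Phi(x_n)$. This gives
$$
\limsup\|\Phi(x_n)\|\le\sup_{0<t\le C\vartheta^{1/d}}\sqrt{c_dF_\infty(t)}+C\vartheta^{1/d^2}.
$$
By Lemma 2, the right side tends to zero with $\vartheta$.

If $\beta<\infty$, choose $y_n\in\partial U$, and apply Proposition 2(c) to the unit vector along $\Phi(x_n)-\Phi(y_n)$. This gives
$$
\|\Phi(x_n)-\Phi(y_n)\|\le\max_{y\in\partial U}\|\Phi(y)-\Phi(y_n)\|+C(\vartheta+h^d)^{1/d^2}.
$$
By Proposition 3 and Lemma 2, all inner products $\langle\Phi(y),\Phi(y')\rangle$ with $y,y'\in\partial U$ approach $c_d(d/\beta)^{d-1}$, uniformly, as $n\to\infty$ and then $\vartheta\to0$. In this limit the right side vanishes and $\|\Phi(y_n)\|^2\to c_d(d/\beta)^{d-1}$. This proves (14).

*From $M$ to the depth $m$.* By (14), $\|\Phi\|^2\to c_d$ uniformly on $\{r\le t\}$ for each fixed $t$. The remaining nodes have measure at most $C(p\{r>t\}+o(1))M$, and $\|\Phi\|\le K$ on them. Hence
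$$
m(M)=\sum_x\mu(x)\|\Phi(x)\|^2=(c_d+o(1))M .
$$
Take $M_\pm=(1\pm\epsilon)m/c_d$. For large $n$ we have $m(M_-)\le m\le m(M_+)$. The norm $S_m$ increases with $m$, so (3) and (14) show that, whenever $s_m(x_n)\to s$, all limit points of $\widehat S_m(x_n)$ lie between the two numbers
$$
(1\pm\epsilon)\,F_\beta\big((1\pm\epsilon)^{1/d}s\big).
$$
Letting $\epsilon\to0$ gives $\widehat S_m(x_n)\to F_\beta(s)$.

*Uniformity.* By Lemma 2, $F_\beta$ is continuous on $[0,\infty)$. For each $s\in(0,\infty)$ there are nodes with $s_m(x_n)\to s$, by (T2), Lemma 1(a) and $n/m\gg k$. Given $t_i\to\infty$, choose $n_i\uparrow\infty$ and nodes $x_{n_i}$ such that
$$
|s_m(x_{n_i})-t_i|<1,\qquad|\widehat S_m(x_{n_i})-F_\beta(t_i)|<1/i .
$$
The case $s=\infty$ then gives $F_\beta(t_i)\to1$. Thus $F_\beta$ is continuous on the compact interval $[0,\infty]$, and convergence along all sequences of nodes is equivalent to the asserted uniform convergence. ∎

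**Proof of Corollary 3.2.** If $x\in\mathcal O$, the set $E=\{r>r(x)\}$ holds fewer than $j$ nodes. So $np(E)\le C(j+k)$ by Lemma 1(a). Also $p(E)\ge c\,\theta(x)$ by (T2). Hence $m\theta(x)\le Cm(j+k)/n\to0$, that is, $s_m\to0$ uniformly on $\mathcal O$.

On the other hand, $s_m\to\infty$ uniformly on $\{\theta\ge m^{-1/2}\}$, and this set contains all but $o(n)$ nodes. Theorem 3.1 gives both limits, and the statements on ranks follow. ∎

## 6 Further Comments

*Clusters versus outliers.* Theorem 3.1 shows that $\widehat S_m$ stays bounded on all nodes, even after $o(k)$ arbitrary points are added. Suppose instead that $k+1$ points are added in a tight group far from the sample. They form a connected component of volume $O(k^2)$. By Proposition 1 the rest of the graph has boundedly many components, so the indicator of the group lies in the span of the first $m$ eigenvectors. The score on the group is then at least $cn/(mk)\to\infty$. For Gaussian data, a distant group thus passes from a vanishing score to a diverging one as its size grows from $o(k)$ to $k+1$.

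*Finite samples.* The results are asymptotic, in fixed dimension, and we give no rate or numerical study. For light tails the profile approaches zero slowly. When $d=2$, the substitution $\xi=u/\log(1/s)$ gives $F_\infty(s)\sim1/\log(1/s)$. Very small scores should therefore not be expected at moderate sample sizes.

*Other affinities.* The proof uses that all edge weights are comparable. This fails at the extreme points for a fixed bandwidth kernel, and for the kernel $\exp(-|x-y|^2/(\sigma_x\sigma_y))$ of [20]. With those kernels a sufficiently remote point has arbitrarily small affinity to all others, and the theorem does not cover them.

*Anisotropic heavy tails.* If $p(x)\sim\zeta(x/|x|)\,|x|^{-d-\beta}$ with $\zeta$ nonconstant, the geometry at infinity is still self-similar, but the variables no longer separate as in Lemma 2. We leave open how the limit in (1) depends on $\zeta$.
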